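# Optimal Log-Concave Factorizations of $\varphi^4$ Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditionally strongly log-concave (CSLC) models use orthogonal projectors to write a density as a coarse marginal times a product of strongly log-concave conditionals. They were introduced for fields such as the two-dimensional $\varphi^4$ model, but the available proof covers only the first factor. We ask how many factors this field needs, and which projectors are best. For the $\varphi^4$ field on the unit torus with $d$ pixels, at any coupling $\lambda$ and any temperature, the smallest coarse dimension reachable with $J$ factors is asymptotic to $\frac{3\lambda}{16\pi^2}\log\cdots\log d$, with $J$ logarithms. The minimum is over all orthogonal projectors, and Fourier projectors attain it asymptotically. A bounded coarse dimension therefore takes $\log^* d+O(1)$ factors. We also prove that compactly supported wavelet packets give strongly log-concave factors from the pixel scale up to a fixed physical scale, uniformly in resolution, volume and conditioning.

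## 1. Introduction

Log-concavity makes it possible to learn and sample high-dimensional distributions with guarantees. Physical fields with double-well potentials lack this property. Guth, Lempereur, Bruna and Mallat (2023) proposed to recover it by conditioning. They split a field with nested orthogonal projectors, so that each component is strongly log-concave given the coarser ones. The remaining non-convexity is confined to a coarse variable, which must be low-dimensional. Such a model has two costs: the number of factors and the dimension of the coarse variable. This paper computes the tradeoff between them for the $\varphi^4$ field.

**Log-concave factorizations.** Guth et al. (2023, Proposition 3.1) prove that high frequencies are strongly log-concave given the others, when the kinetic energy dominates the negative curvature of the potential. For later factors they rely on self-similarity and on numerical evidence. Related wavelet factorizations are studied numerically by Marchand et al. (2022) and Lempereur and Mallat (2024). Frank (2026) proves log-concavity of each sufficiently high frequency shell in a random-feature construction of $\varphi^4$. There the interaction is truncated at that shell, so finer shells are not integrated out. Wainwright (2026) gives upper bounds on the number of log-concave steps when projections are replaced by added noise. We know of no earlier lower bound on the number of CSLC factors.

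**Convexity and renormalization.** Integrating out variables can improve convexity, as shown for product measures by Grunewald et al. (2009) and for gradient models by Cotar et al. (2009). Bauerschmidt and Dagallier (2024) bound the Hessian of the $\varphi^4$ potential renormalized by Gaussian convolution. Their proof uses ferromagnetic correlation inequalities, which do not apply after conditioning on wavelet or Fourier coefficients. Such conditioning is delicate, because rare values of the coarse field may create phase transitions in the remaining variables (van Enter et al., 1993).

**Counting factors.** At resolution $d$, the $\varphi^4$ potential has negative curvature of order $\log d$. The kinetic energy dominates it only at frequencies $|\omega|^2\gtrsim\log d$, a range that eventually excludes every fixed frequency. We show that integrating out all but $n$ low frequencies reduces the negative curvature to order $\log n$, for every value of the coarse field. Each factor can thus reduce the dimension from $n$ to a multiple of $\log n$. We also show that no other projectors do better.

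Section 2 states the optimal tradeoff. Section 3 gives the Hessian bound behind it and applies it to wavelet packets. Section 4 treats arbitrary projectors. Our contributions are:

- The smallest coarse dimension of a $J$-factor CSLC decomposition of $\varphi^4$, with its sharp constant, and the resulting $\log^*$ law for the number of factors.
- A proof of conditional strong log-concavity across wavelet scales, uniform in resolution and volume.

## 2. Optimal Factorizations of $\varphi^4$ Fields

Section 2.1 defines the optimization over projectors, Section 2.2 specifies the field, and Section 2.3 gives the solution. The proofs are in Appendix D.

### 2.1. Factorizations and Coarse Dimension

Let $p\propto e^{-E}$ be a density on $\mathbb R^d$. A sequence of orthogonal projectors is specified by subspaces
$$\{0\}=F_0\subset F_1\subset\dots\subset F_J,$$
where $F_j$ contains the directions eliminated after $j$ steps. Let $x_j$ be the projection of $x$ on $F_j^\perp$, and let $\bar x_j=x_{j-1}-x_j$. Then
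$$p(x)=p(x_J)\prod_{j=1}^Jp(\bar x_j|x_j).$$
The *coarse dimension* is $d_J=\dim F_J^\perp$.

For a subspace $F$, the projection $y$ of $x$ on $F^\perp$ has energy
$$E_F(y)=-\log\int_Fe^{-E(y+w)}\,dw .$$
For $F\subset F'$, we say that the *factor* $(F,F')$ is strongly log-concave with constant $\alpha>0$ if
$$\langle h,\nabla^2E_F(y)h\rangle\ge\alpha\|h\|^2\qquad\text{for all }y\in F^\perp,\ h\in F'\cap F^\perp .$$
It is log-concave if this holds with $\alpha=0$. The factor $(F_{j-1},F_j)$ is $p(\bar x_j|x_j)$.

**Definition 2.1.** A factorization is CSLC if all its conditional factors are strongly log-concave. We write $D_J$ for the smallest coarse dimension among CSLC factorizations with at most $J$ conditional factors.

Guth et al. (2023) also include an upper Hessian bound in their definition, and note that it is infinite for $\varphi^4$. With a quartic potential no projector gives such a bound for the first factor, so we omit it.

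### 2.2. High-Resolution $\varphi^4$ Energies

Consider a two-dimensional torus of integer side $\ell\ge1$, sampled with $N\ge2$ pixels per unit length, so that $d=\ell^2N^2$. We write $\int f=N^{-2}\sum_if[i]$ and $\langle f,g\rangle=\int fg$. Norms, gradients and covariances refer to this inner product, and $\|f\|_A^2=\langle f,Af\rangle$. The kinetic operator $K=\mathrm{Id}-\Delta$ is defined by
$$\|f\|_K^2=\|f\|^2+\sum_{i\sim i'}(f[i]-f[i'])^2,$$
with a sum over the edges of the grid.

For a coupling $\lambda>0$ and a temperature parameter $\mu\in\mathbb R$, the energy is
$$E(x)=\frac12\|x\|_K^2+\int\Big(\frac\lambda4x^4-\frac{3\lambda c-\mu}2x^2\Big),\qquad c=\ell^{-2}\operatorname{Tr}K^{-1}.\tag{1}$$
The constant $c=\frac1{4\pi}\log N^2+O(1)$ is the usual Wick counterterm. It makes $p$ converge to a non-Gaussian field as $N\to\infty$. In infinite volume this field has a phase transition at a finite value of $\mu$ (Glimm and Jaffe, 1987). The Hessian is
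$$\nabla^2E(x)=K+3\lambda(x^2-c)+\mu,\tag{2}$$
where images act by pointwise multiplication. Throughout, we set
$$b=\frac{3\lambda}{4\pi},\qquad\mu_\pm=\max(\pm\mu,0).$$

### 2.3. Number of Factors and Coarse Dimension

Let $\log^{(J)}$ be the $J$-fold iterated natural logarithm, and let $\log^*d$ be the least $J$ with $\log^{(J)}d\le1$.

**Theorem 2.1 (Optimal coarse dimension).** *Let $\ell=1$, $\lambda>0$ and $\mu\in\mathbb R$. For every $\epsilon>0$ there is $T=T(\epsilon,\lambda,\mu)$ such that, for all $N$ and $J\ge1$ with $\log^{(J)}d\ge T$,*
$$(1-\epsilon)\frac{3\lambda}{16\pi^2}\log^{(J)}d\ \le\ D_J\ \le\ (1+\epsilon)\frac{3\lambda}{16\pi^2}\log^{(J)}d .$$
*The upper bound is achieved by Fourier projectors. The lower bound holds even if the factors are only required to be log-concave.*

The construction cuts the frequency plane at $|\omega|^2\approx b\log^{(j)}d$ for $1\le j\le J$. The leading term does not depend on the temperature. Since $T$ does not depend on $J$, the theorem also determines the number of factors.

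**Corollary 2.2 (Optimal number of factors).** *Let $\ell=1$. There is $D_*=D_*(\lambda,\mu)$ such that, for $D_*\le D\le d$, the least $J$ with $D_J\le D$ equals*
$$\log^*d-\log^*D+O(1).$$

The non-convexity of $\varphi^4$ can therefore be confined to a number of variables independent of the resolution. No fixed number of factors achieves this, but the number required is far smaller than the number of wavelet scales.

## 3. Conditional Log-Concavity Across Scales

Every factor after the first involves a coarse-grained energy $E_F$, which has no closed form. Section 3.1 bounds its Hessian, and Section 3.2 applies the bound to wavelet packets. The side $\ell$ is now arbitrary. The proofs are in Appendix B.

### 3.1. Hessians of Coarse-Grained Energies

We measure the lowest frequency present in a subspace by its *stiffness*
$$s(F)=\min\{\|f\|_K^2:\ f\in F,\ \|f\|=1\},\qquad s(\{0\})=\infty.$$

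**Definition 3.1.** Let $B\ge1$ and $n_j=BN^24^{-j}$. A sequence $\{0\}=U_0\subset U_1\subset\cdots$, indexed by $2^j\le N$, is *$B$-regular* if

1. $s(U_j)\ge n_j/B^2$;
2. the restriction of $U_j^\perp$ to any open unit square has dimension at most $n_j$.

**Theorem 3.1 (Renormalized Hessian bound).** *There are $C_0$ and $n_*\ge B$, depending only on $\lambda$, $\mu_-$ and $B$, with the following property. Set*
$$\theta_j=\frac1{\log n_j},\qquad\gamma_j=b\log n_j+b\log\log n_j+C_0-\frac{\mu_+}2 .$$
*If $(U_j)$ is $B$-regular, $n_j\ge n_*$ and $F\supset U_j$, then for all $y,h\in F^\perp$,*
$$\langle h,\nabla^2E_F(y)h\rangle\ge\inf_{f\in h+F}\Big[(1-\theta_j)\|f\|_K^2-\gamma_j\|f\|^2\Big].\tag{3}$$
*In particular, a factor $(F,F')$ is strongly log-concave with constant $(1-\theta_j)s(F')-\gamma_j$ whenever this number is positive.*

The negative curvature $b\log N^2$ in (2) has been replaced, to leading order, by $b\log n_j$.

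The proof has two parts. A Cramér–Rao inequality shows that the eliminated variables must fluctuate. Their variance cancels most of the counterterm $c$ in (2), unless the mean Hessian is already large. An induction over scales then shows that little is lost in replacing the Hessian by its mean.

### 3.2. Wavelet Packet Projectors

Let $N$ be a power of $2$. Consider the periodic separable orthogonal wavelet transform with finitely supported conjugate mirror filters, such as Haar or Daubechies filters. Let $U_j$ be the span of the wavelets at the $j$ finest scales. The wavelet packets of Guth et al. (2023) subdivide each octave, so their factors $(F,F')$ satisfy $U_{j-1}\subset F\subset F'\subset U_j$.

**Corollary 3.2 (Wavelet packet log-concavity).** *There is $C$, depending only on $\lambda$, $\mu_-$ and the filters, such that for all $\ell\ge1$ and $N\ge C$ there is a scale $J$ with $\dim U_J^\perp\le C\ell^2$ and the following properties.*

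1. *For $1\le j\le J$, every factor with $U_{j-1}\subset F\subset F'\subset U_j$ is strongly log-concave with constant $N^24^{-j}/C$.*
2. *These $J$ scales can be grouped into at most $\log^*N+C$ strongly log-concave factors.*
3. *If $\mu\ge C$, the marginal on $U_J^\perp$ is also strongly log-concave.*

Parts 1 and 2 include the critical point and the ordered phase. By the Bakry–Émery criterion, each factor in part 1 satisfies a log-Sobolev inequality with the stated constant, for every conditioning. This is the inequality that converts score matching errors into Kullback–Leibler errors.

## 4. Lower Bound for Arbitrary Projectors

General projectors need not be stationary, localized, or ordered by frequency. We therefore track only the stiffness of the eliminated subspace. A log-concave factor can reduce it at most to a multiple of its logarithm.

**Theorem 4.1 (One logarithm per factor).** *Let $\ell=1$ and $\epsilon\in(0,1)$. There is $S=S(\epsilon,\lambda,\mu)$ such that, if the factor $(F,F')$ is log-concave and $S\le s\le\min(s(F),d)$, then*
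$$s(F')\ge(1-\epsilon)\,b\log s .$$

The proof is in Appendix C. It uses a rare event on which all frequencies $|\omega|^2\le t$ have small amplitude, with $t$ slightly below $s$. There the local mean of $x^2-c$ is about $-\frac1{4\pi}\log t$, so (2) is negative in directions of stiffness below $b\log t$. The event has probability at least $e^{-Ct}$. Since $F$ is stiff, it can be detected from the coarse field with a much smaller probability of error. The negative curvature thus survives the integration over $F$.

## 5. Discussion

We determined the tradeoff between the number of CSLC factors and the coarse dimension for the two-dimensional $\varphi^4$ field. Its constant is set by the Wick counterterm, and ordering variables by frequency is asymptotically optimal.

The results concern the high-resolution scaling (1), in which the coupling per pixel is weak. They do not cover the fixed, strong lattice coupling in the experiments of Guth et al. (2023). In large volume, Corollary 3.2 leaves a bounded number of coarse variables per unit area. Whether these can be factorized further at the critical point remains open here, and our optimality statement is for fixed volume. Finally, we count factors without constraining their condition numbers. Sampling bounds for Langevin algorithms would also require control of the Hessians from above.

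# Appendices

## A. Preliminary Estimates

Constants $C$ may change from line to line and never depend on $N$ or $\ell$. We write $M_f$ for multiplication by $f$.

### A.1. Lattice Sums

The Fourier vectors $e_\omega(z)=\ell^{-1}e^{\mathrm i\omega\cdot z}$, for $\omega\in\frac{2\pi}\ell\mathbb Z^2\cap(-\pi N,\pi N]^2$, diagonalize $K$. The eigenvalues are
$$\hat K(\omega)=1+4N^2\Big(\sin^2\frac{\omega_1}{2N}+\sin^2\frac{\omega_2}{2N}\Big),$$
and they satisfy
$$\hat K\ge1+\tfrac4{\pi^2}|\omega|^2,\qquad0\le1+|\omega|^2-\hat K\le|\omega|^4/N^2.\tag{4}$$
For $t\ge0$, the operator $R_t=(K+t)^{-1}$ is a convolution with a kernel $r_t$, which is nonnegative by the maximum principle. Put $c(t)=r_t(0)=\ell^{-2}\sum_\omega(\hat K+t)^{-1}$, so that $c(0)=c$.

**Lemma A.1.** *For $t\ge1$ and $2<q<\infty$,*
$$c-c(t)=\tfrac1{4\pi}\log\min(t,N^2)+O(1),\tag{5}$$
$$\int r_t^2+\int r_t^3\le C/t,\tag{6}$$
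$$\|f\|_q\le C_q\,t^{-1/q}\|f\|_{K+t}.\tag{7}$$
*If $\|f\|=1$, then $\|f\|_4^4\le C\|f\|_K^2$ and $\|f\|_q\le C_q\|f\|_K$.*

*Proof.* We have $c-c(t)=\ell^{-2}\sum_\omega h(\hat K)$, where $h(u)=u^{-1}-(u+t)^{-1}$ and $|h'(u)|\le u^{-2}$. By (4), replacing $\hat K$ with $1+|\omega|^2$ changes each of the $\ell^2N^2$ terms by $O(N^{-2})$. The new summand has gradient $O((1+|\omega|)^{-3})$, so the Riemann sum is within $O(1)$ of the corresponding integral. Its domain lies between two centered discs of radii comparable to $N$. On a disc of radius $\rho$ the integral equals $\frac1{4\pi}\log\frac{(1+\rho^2)(1+t)}{1+\rho^2+t}$. This proves (5).

Comparison with an integral also gives $\ell^{-2}\sum_\omega(\hat K+t)^{-a}\le C_at^{1-a}$ for $a>1$. Plancherel's identity with $a=2$ and the Hausdorff–Young inequality with $a=3/2$ give (6). The Hausdorff–Young and Hölder inequalities with $a=q/(q-2)$ give (7). For the last claims take $t=\|f\|_K^2$. ∎

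### A.2. Variances and Marginal Hessians

Fix a subspace $F$ and $y\in F^\perp$. Here and in Appendix B, $\mathbb E$ and $\operatorname{Var}$ refer to the conditional law of $x$ on $y+F$, and $\nabla_F$ denotes derivatives along $F$. Let $A=\mathbb E\nabla^2E(x)$ be the mean Hessian.

If $h\in F^\perp$ and $f\in h+F$, then $E_F(y+uh)=-\log\int_Fe^{-E(y+uf+w)}dw$. Differentiating twice in $u$ gives
$$\langle h,\nabla^2E_F(y)h\rangle=\langle f,Af\rangle-\operatorname{Var}\langle f,\nabla E\rangle.\tag{8}$$

A *test field* is a smooth map $f:y+F\to\mathbb R^d$ that is constant outside a compact set. For $\theta\ge0$ define
$$\mathcal Q_F^\theta(f)=\mathbb E\Big[\langle f,\nabla^2E\,f\rangle+\theta\|\nabla_Ff\|_{\rm HS}^2\Big].$$
The next lemma is a standard form of the representation of Helffer and Sjöstrand (1994); see also Ball et al. (2003). It requires no convexity. The density argument follows Cordero-Erausquin et al. (2004).

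**Lemma A.2.** *Let $\phi$ be smooth, with $\phi$ and $\nabla\phi$ of polynomial growth, and let $h\in F^\perp$. With $\psi$ ranging over $C_c^\infty(y+F)$,*
$$\operatorname{Var}\phi=\sup_\psi\Big[2\,\mathbb E\langle\nabla_F\phi,\nabla_F\psi\rangle-\mathcal Q_F^1(\nabla_F\psi)\Big],\tag{9}$$
$$\langle h,\nabla^2E_F(y)h\rangle=\inf_\psi\mathcal Q_F^1(h-\nabla_F\psi).\tag{10}$$

*Proof.* Let $\mathcal L=-\Delta_F+\langle\nabla_FE,\nabla_F\rangle$, where $\Delta_F$ is the Laplacian of $y+F$. Integration by parts gives $\mathbb E[\phi\mathcal L\psi]=\mathbb E\langle\nabla_F\phi,\nabla_F\psi\rangle$ and $\mathbb E(\mathcal L\psi)^2=\mathcal Q_F^1(\nabla_F\psi)$. So (9) holds if the functions $\mathcal L\psi$ are dense among centered functions in $L^2$.

Suppose $u\in L^2$ is orthogonal to all of them. By elliptic regularity, $u$ is smooth and $\mathcal Lu=0$. Hence $\mathbb E\|\nabla_F(\chi u)\|^2=\mathbb E[u^2\|\nabla_F\chi\|^2]$ for every smooth cutoff $\chi$. Letting $\chi\to1$ shows that $u$ is constant, which proves (9).

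Applying (9) to $\phi=\langle h,\nabla E\rangle$ in (8) gives (10). ∎

## B. Proofs of Section 3

In Sections B.1 to B.3, constants $C$ depend only on $\lambda$ and $\mu_-$.

### B.1. The Mean Hessian

**Lemma B.1.** *Let $n\ge e^2$ and $\theta=1/\log n$. Suppose that the restriction of $F^\perp$ to every open unit square has dimension at most $n$. Let $m=\mathbb Ex$. For every $y\in F^\perp$ and $f\in\mathbb R^d$,*
$$\langle f,Af\rangle\ge(1-\theta)\|f\|_K^2+\lambda\|mf\|^2-\Big(b\log n+b\log\log n+C-\frac{\mu_+}2\Big)\|f\|^2 .$$

We sum Cramér–Rao inequalities over plane waves, as in the classical Bogoliubov inequality (Mermin, 1967). Here the waves are windowed by $f$ and corrected to satisfy the constraints.

*Proof.* Normalize $\|f\|=1$. Let $\sigma^2[i]=\operatorname{Var}x[i]$, so that
$$A=K+3\lambda(m^2+\sigma^2-c)+\mu.$$
Let $\tau\ge0$ be the least number such that $\tilde A=A+\tau\succeq0$.

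*Step 1: a variance bound when $f$ is supported in an open unit square.* For $g\in\mathbb R^d$ and $w\in F$, integration by parts gives
$$0\le\mathbb E\big(\langle g,x-m\rangle-\langle w,\nabla E\rangle\big)^2=\operatorname{Var}\langle g,x\rangle-2\langle g,w\rangle+\langle w,Aw\rangle.$$
Let $W$ be any operator with range in $F$. Take $g=fe$ and $w=We$, and sum over an orthonormal basis of vectors $e$. Since $A\preceq\tilde A$,
$$\int f^2\sigma^2\ge2\operatorname{Tr}(M_fW)-\operatorname{Tr}(W^{\rm T}\tilde AW).\tag{11}$$

Choose $t=n\|f\|_K^2+\langle f,\tilde Af\rangle$ and $W=M_fR_t\Pi$, where $\Pi$ is the orthogonal projector on the orthogonal complement of $R_tM_fF^\perp$. Then $W$ has range in $F$, and $\mathrm{Id}-\Pi$ has rank at most $n$. By Lemma A.1,
$$\operatorname{Tr}(M_fW)\ge c(t)-\sqrt n\,\|M_f^2R_t\|_{\rm HS}\ge c(t)-C\sqrt{n\|f\|_4^4/t}\ge c(t)-C .$$

For real $a,a'$ and unit complex numbers $\xi,\xi'$, we have $|a\xi-a'\xi'|^2=(a-a')^2+aa'|\xi-\xi'|^2$. Apply this on each edge and use the Cauchy–Schwarz inequality. Since $\tilde A-K$ is a multiplication operator, we get
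$$\langle fe_\omega,\tilde A\,fe_\omega\rangle\le\ell^{-2}\big(\hat K(\omega)+\langle f,\tilde Af\rangle\big)\le\ell^{-2}(\hat K(\omega)+t).$$
As $\tilde A\succeq0$, removing $\Pi$ can only increase the second trace in (11), so
$$\operatorname{Tr}(W^{\rm T}\tilde AW)\le\sum_\omega\frac{\langle fe_\omega,\tilde A\,fe_\omega\rangle}{(\hat K(\omega)+t)^2}\le c(t).$$
With (11) and (5), this gives
$$\int f^2\sigma^2\ge c-C-\frac1{4\pi}\log\big(n\|f\|_K^2+\langle f,\tilde Af\rangle\big).\tag{12}$$

*Step 2: general $f$.* Let $\chi(u)=\cos(\pi u/2)1_{|u|<1}$. Periodize the windows $\chi_k(z)=\chi(2z_1-k_1)\chi(2z_2-k_2)$, for $k\in\{1,\dots,2\ell\}^2$. Each vanishes outside an open unit square, and $\sum_k\chi_k^2=1$. The IMS localization identity reads
$$\sum_k\|\chi_kf\|_K^2-\|f\|_K^2=\sum_{i\sim i'}f[i]f[i']\sum_k(\chi_k[i]-\chi_k[i'])^2\le C .$$
The same identity holds with $\tilde A$ in place of $K$. Apply (12) to each nonzero $\chi_kf$ after normalization, and average with weights $\|\chi_kf\|^2$. Concavity of the logarithm gives
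$$\int f^2\sigma^2\ge c-C-\frac1{4\pi}\log\big(Cn\|f\|_K^2+\langle f,\tilde Af\rangle\big).\tag{13}$$

*Step 3: solving for $A$.* Put $u=\|f\|_K^2+3\lambda\|mf\|^2+\mu_+\ge1$. Then $\langle f,Af\rangle=u-\mu_-+3\lambda(\int f^2\sigma^2-c)$. We claim that
$$\langle f,Af\rangle\ge u-b\log n-b\log(u+\tau)-C.\tag{14}$$
This is trivial if $\langle f,Af\rangle\ge u$. Otherwise the argument of the logarithm in (13) is at most $Cn(u+\tau)$, and (14) follows.

If $\tau>0$, apply (14) to an eigenvector of $A$ with eigenvalue $-\tau$. This gives $u+\tau\le b\log n+b\log(u+\tau)+C$, hence $\tau\le2b\log n+C$. In all cases $\theta\tau\le C$.

Finally, insert $b\log z\le\theta z+b\log(b/\theta)$ in (14), with $z=u+\tau$. We obtain
$$\langle f,Af\rangle\ge(1-\theta)u-b\log n-b\log\log n-C.$$
The lemma follows because $\theta\le1/2$. ∎

### B.2. Fluctuations of the Hessian

**Lemma B.2.** *Let $s\ge1$, and suppose that $\operatorname{Var}\phi\le4\,\mathbb E\|\nabla\phi\|_{R_s}^2$ for all polynomials $\phi$. Then, with $m=\mathbb Ex$, every $f\in\mathbb R^d$ satisfies*
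$$\mathbb E\big\|(x^2-\mathbb Ex^2)f\big\|_{R_s}^2\le\frac Cs\big(\|mf\|^2+\|f\|^2\big).$$

*Proof.* Linear functions $\phi$ give $\operatorname{Cov}x\preceq4R_s$. Taking $\phi=\langle g,x^2\rangle$ then gives
$$\operatorname{Var}\langle g,x^2\rangle\le16\,\mathbb E\|gx\|_{R_s}^2\le16\|gm\|_{R_s}^2+64\operatorname{Tr}(M_gR_sM_gR_s).$$
Set $g=fR_s^{1/2}e$ and sum over an orthonormal basis of vectors $e$. The left side sums to the quantity to be bounded. Since $\sum_eg(z)g(z')=f(z)f(z')r_s(z-z')$, the right side sums to
$$16\langle mf,r_s^2*(mf)\rangle+64\langle f,r_s^3*f\rangle.$$
Young's convolution inequality and (6) conclude the proof. ∎

### B.3. Proof of Theorem 3.1

We prove the following statement by induction on $j$, as long as $n_j\ge n_*$:
$$\mathcal Q_F^{\theta_j}(f)\ge\mathbb E\big[(1-\theta_j)\|f\|_K^2-\gamma_j\|f\|^2\big]\tag{$H_j$}$$
for all $F\supset U_j$, all $y\in F^\perp$ and all test fields $f$.

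It implies (3) by (10), because $\theta_j\le1$ and $h-\nabla_F\psi$ takes values in $h+F$. The last assertion of the theorem follows from (3): if $h\in F'\cap F^\perp$ and $f\in h+F$, then $f\in F'$ and $\|f\|\ge\|h\|$.

It suffices to prove $(H_j)$ for $F=U_j$. Indeed, the conditional law on a translate of a larger $F$ is a mixture of conditional laws on translates of $U_j$, and $\|\nabla_Ff\|_{\rm HS}\ge\|\nabla_{U_j}f\|_{\rm HS}$.

Choose $C_0$ to exceed the constant of Lemma B.1 by at least $1$, and large enough that $\gamma_0\ge3\lambda c-\mu$. The latter is possible since $3\lambda c\le b\log N^2+C$ by (5). Then $(H_0)$ follows from (2).

Assume $(H_{j-1})$. Put $F=U_j$, $s=n_j/B^2$ and
$$\eta=\theta_j-\theta_{j-1}=\frac{\log4}{\log n_j\,\log(4n_j)}.$$
By taking $n_*$ large, we ensure that $s\ge1$, $\theta_j\le\frac14$ and $\gamma_{j-1}\le s/4$, and that $\eta s$ exceeds any prescribed constant.

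*Poincaré inequalities.* If a test field $w$ takes values in $F$, then $\|w\|_K^2\ge s\|w\|^2$. So $(H_{j-1})$ gives $\mathcal Q_F^1(w)\ge\frac14\mathbb E\|w\|_{K+s}^2$. By (9),
$$\operatorname{Var}\phi\le4\,\mathbb E\|\nabla\phi\|_{R_s}^2\qquad\text{and}\qquad\operatorname{Var}\phi\le\frac4s\,\mathbb E\|\nabla_F\phi\|^2.\tag{15}$$

*Separation of the mean.* Write a test field as $f=\bar f+g$, with $\bar f=\mathbb Ef$. Since $\mathbb Eg=0$,
$$\mathcal Q_F^{\theta_j}(f)=\langle\bar f,A\bar f\rangle+6\lambda\,\mathbb E\langle g,(x^2-\mathbb Ex^2)\bar f\rangle+\mathcal Q_F^{\theta_{j-1}}(g)+\eta\,\mathbb E\|\nabla_Fg\|_{\rm HS}^2 .$$
The last term is at least $\frac{\eta s}4\mathbb E\|g\|^2$, by (15) applied to each coordinate of $g$. By the Cauchy–Schwarz inequality, (15) and Lemma B.2, the second term is at least
$$-\frac\eta8\,\mathbb E\|g\|_{K+s}^2-\frac C{\eta s}\big(\|m\bar f\|^2+\|\bar f\|^2\big).$$

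Take $\eta s$ so large that $C/(\eta s)\le\min(\lambda,1)$. By Lemma B.1, the terms in $\bar f$ then sum to at least
$$(1-\theta_j)\|\bar f\|_K^2-\gamma_j\|\bar f\|^2.$$
By $(H_{j-1})$, the terms in $g$ sum to at least
$$\Big(1-\theta_{j-1}-\frac\eta8\Big)\mathbb E\|g\|_K^2+\Big(\frac{\eta s}8-\gamma_{j-1}\Big)\mathbb E\|g\|^2\ \ge\ \mathbb E\big[(1-\theta_j)\|g\|_K^2-\gamma_j\|g\|^2\big],$$
because $\gamma_{j-1}-\gamma_j\le C\le\eta s/8$. Adding the two bounds and using $\mathbb Eg=0$ proves $(H_j)$. ∎

### B.4. Proof of Corollary 3.2

*Regularity.* Let $a$ be the filter length. The space $U_j^\perp$ has an orthonormal basis of scaling vectors, translated by multiples of $2^j$ pixels and supported in squares of side $a2^j$. At most $(N2^{-j}+a+1)^2$ of them meet a unit square. This gives condition 2 of Definition 3.1.

The projector $P$ on $U_j^\perp$ preserves constants, because the high-pass filter sums to zero. Tile the torus by squares $\Omega$ of side $2^j$ pixels, and let $\Omega^*$ be $\Omega$ enlarged by $a2^j$ pixels on each side. Let $w\in U_j$ have mean $\bar w$ on $\Omega^*$. On $\Omega$ we have $w=(\mathrm{Id}-P)\big(1_{\Omega^*}(w-\bar w)\big)$. The discrete Poincaré inequality on $\Omega^*$ gives
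$$\int_\Omega w^2\le\int_{\Omega^*}(w-\bar w)^2\le C_a4^jN^{-2}\sum_{i\sim i'\text{ in }\Omega^*}(w[i]-w[i'])^2 .$$
Summing over $\Omega$ gives condition 1. So $(U_j)$ is $B$-regular, with $B$ depending only on $a$.

Let $J$ be the largest index with $n_J\ge n_*$. Then $n_J<4n_*$, and $\dim U_J^\perp=\ell^2N^24^{-J}\le4n_*\ell^2$.

*Part 1.* Let $s=n_j/B^2$. We have $s(F')\ge s$, and our choice of $n_*$ gives $\theta_{j-1}\le\frac14$ and $\gamma_{j-1}\le s/4$. Theorem 3.1 yields the constant $s/2$.

*Part 2.* Choose $C_1\ge1$ such that $\gamma_j\le C_1\log n_j/(2B^2)$ for all $j\le J$. By Theorem 3.1, the factor $(U_j,U_{j'})$ is strongly log-concave whenever $j'\ge j$ and $n_{j'}\ge C_1\log n_j$.

While $j<J$ and $n_j\ge(8C_1)^2$, move to the largest such $j'\le J$. Either $j'=J$, or $n_{j'}<4C_1\log n_j$. In the latter case
$$\frac{n_{j'}}{8C_1}\le\log\frac{n_j}{8C_1}.$$
The procedure therefore stops within $\log^*N+C$ steps. A bounded number of scales remain, and each is a factor by part 1.

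*Part 3.* For $\mu\ge0$, the constants $C_0$ and $n_*$ do not depend on $\mu$. Since $n_J<4n_*$, we have $\gamma_J\le0$ once $\mu$ is large. Apply Theorem 3.1 with $F=U_J$ and $F'=\mathbb R^d$, for which $s(F')=1$. ∎

## C. Proof of Theorem 4.1

Here $\ell=1$, and constants depend on $\lambda$, $\mu$ and $\epsilon$. Let $p_t$ be the centered Gaussian law with covariance $R_t$. Then $p\propto e^{-V}p_0$, with
$$V=\int\Big(\frac\lambda4(x^4-6cx^2+3c^2)+\frac\mu2(x^2-c)\Big).$$
We use the classical estimate of Nelson (1966), in the form
$$\sup_N\mathbb E_{p_0}e^{-2V}<\infty.\tag{16}$$

We recall why it holds on the lattice. For $t\ge2$, define $\tilde V$ as $V$, with $x$ restricted to the frequencies $\hat K\le t$ and $c$ replaced by $\tilde r(0)$, where $\tilde r$ is the covariance kernel of the restricted field. Then $\tilde V\ge-C\log^2t$. Wick's formula and the Hausdorff–Young inequality give $\mathbb E_{p_0}(V-\tilde V)^2\le C\|r_0-\tilde r\|_4\le Ct^{-1/4}$. Hypercontractivity for polynomials of degree four yields $p_0(V<-C\log^2t-1)\le Ce^{-t^{1/16}/C}$, which implies (16).

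Since $\mathbb E_{p_0}V=0$, Jensen's inequality gives $\mathbb E_{p_0}e^{-V}\ge1$. Hence $p/p_0$ is bounded in $L^2(p_0)$.

**Step 1: the constraint from log-concavity.** Let $s'=s(F')$. We may assume $s'\le b\log s$. Choose $f\in F'$ with $\|f\|=1$ and $\|f\|_K^2=s'$, and set $X=\|fx\|^2-c$. Let $y$ be the projection of $x$ on $F^\perp$. By (8) and (2), log-concavity of $(F,F')$ implies
$$s'+\mu+3\lambda\,\mathbb E_p[X\,|\,y]\ge0\qquad\text{for all }y.\tag{17}$$
Put $t=s^{1-\epsilon/2}$ and $\rho=s^{1-\epsilon/4}$. All the estimates below hold for $s\ge S$, with $S$ large.

**Step 2: $X$ is nearly a function of $y$.** Write $x=\hat x+\zeta$, where $\zeta$ is the $K$-orthogonal projection of $x$ on $F$. Then $\hat x$ is a linear function of $y$. Under $p_0$, the vectors $\hat x$ and $\zeta$ are independent, and the covariance $\Gamma$ of $\zeta$ satisfies
$$\|g\|_\Gamma^2=\sup_{w\in F}\big[2\langle g,w\rangle-\|w\|_K^2\big]\le2\|g\|_{R_s}^2 .$$
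The inequality holds because $\|w\|_K^2\ge\frac12\|w\|_{K+s}^2$ on $F$. Define
$$Y=\|f\hat x\|^2+\operatorname{Tr}(M_f\Gamma M_f)-c,\qquad G=\{\|f^2\hat x\|_\Gamma^2\le1/\rho\}.$$
Both depend only on $y$. Under $p_0$,
$$Z:=X-Y=2\langle f^2\hat x,\zeta\rangle+\sum_k\beta_k(\xi_k^2-1),$$
where the $\beta_k$ are the nonzero eigenvalues of $M_f\Gamma M_f$, and the $\xi_k$ are independent standard Gaussians determined by $\zeta$.

Take $2/q=1-\epsilon/8$. Hölder's inequality and Lemma A.1 give $\|fw\|^2\le Cs'\,s^{-2/q}\|w\|_{K+s}^2$ for all $w$. Together with (6), this yields
$$\max_k\beta_k\le Cs'\,s^{-1+\epsilon/8}\le\frac1\rho,\qquad\sum_k\beta_k^2\le4\|f\|_4^4\int r_s^2\le\frac1\rho .$$

Condition on a value of $y$ in $G$. The linear term of $Z$ is Gaussian with variance at most $4/\rho$. Also $\mathbb Ee^{v(\xi^2-1)}\le e^{2v^2}$ for $|v|\le\frac14$. The Cauchy–Schwarz inequality therefore gives $\mathbb E_{p_0}[e^{uZ}|y]\le e^{8u^2/\rho}$ for $|u|\le\rho/8$. Taking $u=\pm\rho/16$, we get
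$$p_0\big(G\cap\{|Z|>z\}\big)\le2e^{-\rho z/32}\qquad(z\ge1).$$
Let $\mathcal B=G\cap\{|Z|>1\}$. The $L^2$ bound on $p/p_0$ now gives
$$p(\mathcal B)\le\delta:=\mathbb E_p\big[|Z|1_{\mathcal B}\big]\le Ce^{-\rho/64}.\tag{18}$$

**Step 3: an event on which $X$ is very negative.** Let $\mathcal A=G\cap\{X\le c(t)-c+1\}$. Under $p_t$, the variable $X$ has mean $c(t)-c$ and variance
$$2\langle f^2,r_t^2*f^2\rangle\le Cs'/t.$$
The covariance of $\hat x$ under $p_t$ is at most its covariance under $p_0$, which is at most $R_0$. Markov's inequality and the identity $\int r_sr_0=(c-c(s))/s$ give
$$p_t(G^c)\le2\rho\,\langle f^2,(r_sr_0)*f^2\rangle\le C\rho\,s'\,\frac{\log s}s .$$
Both bounds tend to zero as $s\to\infty$, so $p_t(\mathcal A)\ge\frac12$.

A Gaussian computation, followed by Lemma A.1 and (16), gives
$$\mathrm{KL}(p_t\|p)=\frac12\int_0^tu\operatorname{Tr}(R_u^2)\,du+\frac{3\lambda}4(c-c(t))^2-\frac\mu2(c-c(t))+\log\mathbb E_{p_0}e^{-V}\le Ct .$$
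The entropy inequality $p_t(\mathcal A)\log\frac1{p(\mathcal A)}\le\mathrm{KL}(p_t\|p)+\log2$ yields $p(\mathcal A)\ge e^{-Ct}$. Since $\rho/t\to\infty$, (18) shows that $p(\mathcal A)>2\delta$.

**Step 4: conclusion.** The event $\mathcal C=G\cap\{Y\le c(t)-c+2\}$ depends only on $y$. Since $\mathcal A\subset\mathcal B\cup\mathcal C$, we have $p(\mathcal C)>\delta$. Therefore
$$\mathbb E_p[X\,|\,\mathcal C]\le c(t)-c+3+\frac\delta{p(\mathcal C)}\le c(t)-c+4 .$$
Average (17) over $\mathcal C$, and use (5) with $t\le d=N^2$. For $S$ large enough,
$$s'\ge b\log t-C=(1-\epsilon/2)\,b\log s-C\ge(1-\epsilon)\,b\log s .$$
∎

## D. Proofs of Section 2

Let $\ell=1$ and $L_j=\log^{(j)}d$. Let $F(s)$ be the space of real images with Fourier support in $\{\hat K\ge s\}$. Counting lattice points with (4) gives
$$\operatorname{codim}F(s)=(1+o(1))\frac s{4\pi}\qquad\text{as }s\to\infty\text{ with }s/d\to0.\tag{19}$$
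It also gives $\operatorname{codim}F(s)\le(1+\sqrt s/2)^2\le s$ for $s\ge4$. Since $\hat K<9d$, the sequence $U_i=F(9d\,4^{-i})$ is $9$-regular.

### D.1. Proof of Theorem 2.1

Fix $\epsilon\in(0,\frac14)$ and assume $L_J\ge T$. Below, $o(1)$ tends to zero as $T\to\infty$, uniformly in $N$ and $J$.

*Upper bound.* Let $s_0=9d$, let $s_j=(1+\epsilon)bL_j$ for $1\le j\le J$, and set $F_j=F(s_j)$. For $T$ large, the $s_j$ decrease and exceed $n_*$.

Given $1\le j\le J$, choose $i$ with $s_{j-1}\le n_i<4s_{j-1}$. Then $U_i\subset F_{j-1}$ and $\log n_i=L_j+O(1)$. Hence
$$(1-\theta_i)s(F_j)-\gamma_i\ge\epsilon bL_j-O(\log L_j)>0 .$$
By Theorem 3.1 the factorization is CSLC. By (19), its coarse dimension is $(1+\epsilon+o(1))\frac b{4\pi}L_J$.

*Lower bound.* Let $(F_j)$ be any factorization with log-concave factors. If it has fewer than $J$ factors, repeat its last subspace. Now let $s_0=d$ and $s_j=(1-2\epsilon)bL_j$. For $T$ large, $S\le s_j\le d$ for all $j\le J$.

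We show by induction that $s(F_j)\ge s_j$. This holds for $j=0$. If it holds for $j-1$, Theorem 4.1 gives
$$s(F_j)\ge(1-\epsilon)\,b\log s_{j-1}=(1-\epsilon)\,b\,(L_j+O(1))\ge s_j .$$
Thus $F_J$ intersects $F(s_J)^\perp$ only at $0$, and (19) gives
$$d_J\ge\operatorname{codim}F(s_J)=(1-2\epsilon-o(1))\frac b{4\pi}L_J .$$
Since $\frac b{4\pi}=\frac{3\lambda}{16\pi^2}$ and $\epsilon$ is arbitrary, the theorem follows. ∎

### D.2. Proof of Corollary 2.2

Let $\kappa=b/(4\pi)$, and let $T\ge e$ be given by Theorem 2.1 for $\epsilon=\frac12$. Choose $D_*$ so that every $D\ge D_*$ satisfies
$$\log\log D\ge T,\qquad2\kappa\log D\le D,\qquad\kappa e^D>2D.$$
Let $J\ge1$ be the first index with $L_J\le\log D$. Then $\log\log D<L_J\le\log D$, so $J=\log^*d-\log^*D+O(1)$. Theorem 2.1 gives $D_J\le\frac32\kappa\log D\le D$.

If $J\ge4$, then $L_{J-3}>e^D$, so $D_{J-3}\ge\frac\kappa2e^D>D$. Since $D_j$ is nonincreasing in $j$, the least admissible number of factors lies between $J-3$ and $J$. ∎
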